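# Unsketching the Heat Kernel: One Gaussian Process Embedding Determines the Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process embedding sends a Riemannian manifold into $\mathbb R^k$ by $k$ independent realizations of the process whose covariance is the heat kernel. Known results recover the metric in a double limit, in which $k$ tends to infinity and the diffusion time tends to zero. We ask what is lost when both are held fixed.

For closed manifolds of dimension $d\ge3$, nothing is lost. Once $k$ exceeds a constant depending only on $d$, the image of a single embedding, as an unlabeled subset of $\mathbb R^k$, almost surely determines the manifold up to isometry. The true metric is the unique one of least volume under which the coordinate functions can be flowed backward by the heat equation up to the diffusion time.

No curvature, volume or analyticity assumption is needed. For surfaces, we recover the metric up to an error which is stretched-exponentially small in $k$.

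## 1 Introduction

Random embeddings are usually judged by how much they distort distances. A distorted picture, however, may still contain everything needed to reconstruct the original. This paper shows that this happens for sketches of the heat kernel.

Let $(M,g)$ be a closed Riemannian manifold of dimension $d$, and let $f$ be white noise smoothed by the heat flow for a time $t>0$. Independent copies $f_1,\dots,f_k$ define the *Gaussian process embedding*
$$h^k(x)=\frac1{\sqrt k}\big(f_1(x),\dots,f_k(x)\big).\tag{1}$$
Suppose that we know $t$ and are handed only the set $h^k(M)$, without its parameterization or the noise which produced it. Can we recover $(M,g)$? We prove that for $d\ge3$ we can, exactly and almost surely, as soon as $k$ exceeds a constant $k_d$.

Maps of the form (1) were introduced by Adler, Krishnan, Taylor and Weinberger [1]. Krishnan, Taylor and Adler [13] showed that the pullback of the Euclidean metric converges to $\mathbb E[df\otimes df]$ as $k\to\infty$. Gilbert and O'Neill [9] chose the heat kernel as the covariance and showed that Euclidean distances in the image approximate the diffusion distance. They emphasize that every coordinate of (1) involves every eigenfunction, so that fine structure discarded by a spectral cutoff has a chance to survive. Our question arises from that observation, and our answer is that all of the structure survives.

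The closest exact results that we know of use more data or have fewer unknowns. Assaad [5] recovers a manifold from the *law* of a process built from heat-smoothed noise. Helin, Lassas, Oksanen and Saksala [10] recover a metric from one realization of a noise-driven wave, observed for infinite time. Anderes and Chatterjee [4] recover a planar deformation from one realization of a field of finite smoothness, through quadratic variations. Li, Tang and Banerjee [14] treat the heat kernel covariance, but identify finitely many parameters on a known manifold. Alberti, Sanna and Santacesaria [3] identify coefficients in finite-dimensional classes from the response to one known random input. Here the inputs are hidden, there is only one observation time, and the unknown ranges over all smooth metrics.

Like the argument of [3], our proof balances a count of unknowns against a count of constraints. For us both counts are infinite, so we compare their growth rates. To each competing metric we attach an *excess*, which measures how badly its heat kernel accounts for that of $g$. A union bound shows that the excess of a surviving competitor is at most a constant times $1/k$ times the entropy of the competitors. The main work is a converse: competitors of small excess have proportionally small entropy. For large $k$, the two inequalities leave only $g$.

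Our result is a uniqueness theorem for exact data, and we do not claim a stable numerical method. We have not optimized $k_d$, and we do not know whether exact recovery holds for surfaces.

Section 2 states the results and collects standard tools. Section 3 defines the excess and proves the union bound. Section 4 proves the converse estimate on covering numbers, and Section 5 combines the two.

## 2 Continuous Theory of Reconstruction

### 2.1 Gaussian Processes and the Heat Kernel

Throughout, $M$ is a smooth, closed, connected manifold of dimension $d\ge2$, and *metric* means smooth Riemannian metric. For a metric $\gamma$, let $\Delta_\gamma\ge0$ be its Laplace–Beltrami operator, with eigenvalues $\lambda_i^\gamma$ and real eigenfunctions $\varphi_i^\gamma$ orthonormal for the volume of $\gamma$. The centered Gaussian process whose covariance is the heat kernel of $g$ at time $2t$ has the Karhunen–Loève expansion
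$$f=\sum_{i\ge0}\xi_i\,e^{-t\lambda_i^g}\varphi_i^g,\qquad \xi_i\ \text{i.i.d. }N(0,1).\tag{2}$$
It is almost surely smooth.

We call a metric $\gamma$ *admissible* for a map $h:M\to\mathbb R^k$ if every coordinate of $h$ lies in $e^{-t'\Delta_\gamma}L^2(M)$ for every $0<t'<t$. By (2), $g$ is almost surely admissible for $h^k$. So is $rg$ for each $r>1$, so admissibility alone cannot single out $g$.

### 2.2 Challenges of Reconstruction

The metric which $h^k(M)$ inherits from $\mathbb R^k$ fluctuates at order $k^{-1/2}$. Its mean, suitably rescaled, tends to $g$ as $t\to0$ by a theorem of Bérard, Besson and Gallot [7], but in general is not a multiple of $g$. Quadratic variations reveal nothing more, because $f$ is smooth.

It would also not suffice to prove that distinct metrics give mutually singular laws. For example, add i.i.d. Gaussian noise to an infinite sequence of signs. Two sequences differing infinitely often give singular laws, yet finitely many noisy copies do not determine the sequence, even up to finitely many errors. We must exclude uncountably many metrics simultaneously, including those designed after seeing the sample.

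### 2.3 Exact Reconstruction

**Theorem 2.1.** *For each $d\ge3$ there is an integer $k_d$ with the following property. Let $(M,g)$ have dimension $d$, let $t>0$, and let $k\ge k_d$. Then almost surely $h^k$ is an embedding, $g$ is admissible for $h^k$, and every other admissible metric has strictly larger volume.*

On a compact submanifold $\Sigma\subset\mathbb R^k$, let $\mathcal R_t(\Sigma)$ be the metric of least volume admissible for the inclusion map, whenever it exists and is unique. Admissibility is preserved by diffeomorphisms of the domain and by invertible affine maps of the target. This gives the following.

**Corollary 2.2.** *Under the same hypotheses, $h^k$ is almost surely an isometry from $(M,g)$ onto $\Sigma=h^k(M)$ equipped with $\mathcal R_t(\Sigma)$. On the same event, this remains true when $h^k$ is composed with any invertible affine map of $\mathbb R^k$.*

We deduce Theorem 2.1 from a quantitative statement. Let $B_\gamma\subset T^*M$ be the set of covectors of $\gamma$-length at most one, and let $|\cdot|$ denote Liouville measure. Then $|B_\gamma|$ is a dimensional constant times the volume of $\gamma$.

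**Theorem 2.3.** *For each $d\ge2$ there are constants $k_d,C,c>0$ such that, for every $(M,g)$ of dimension $d$, every $t>0$ and every $k\ge k_d$, the following holds almost surely.*

1. *If $d\ge3$, every metric $\gamma$ admissible for $h^k$ satisfies*
$$|B_g\setminus B_\gamma|\le\frac Ck\big(|B_\gamma|-|B_g|\big).$$
2. *If $d=2$, every admissible $\gamma$ with $|B_\gamma|\le|B_g|$ satisfies*
$$|B_g\,\triangle\,B_\gamma|\le C\exp(-ck^{1/24})\,|B_g|.$$

### 2.4 Conventions and Standard Tools

Dividing all metrics by $t$ multiplies $f$ by a constant, so we assume $t=1$. We put
$$\beta=d/2+1,\qquad k_0=d(d+5)/2.$$

Until Section 5, all metrics belong to a fixed set $\mathcal K\ni g$ which is compact in the $C^\infty$ topology. The letters $C,c$ denote positive constants depending **only on $d$**. The letter $K$, the symbols $O(\cdot)$ and $o(\cdot)$, and the thresholds in "large" and "small" may also depend on $\mathcal K$ and on other fixed data. They are uniform over the metrics in $\mathcal K$.

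Following Nash [15], we call $(f_1,\dots,f_{k_0})$ *free* if, at every $x\in M$, no nonzero functional $u\mapsto a^{ij}\partial_i\partial_ju(x)+b^i\partial_iu(x)$ annihilates all of these functions.

**Lemma 2.4.** *Almost surely, $(f_1,\dots,f_{k_0})$ is a free embedding.*

*Proof.* A smooth Gaussian field with nondegenerate values in $\mathbb R^{k_0}$, defined on a manifold of dimension less than $k_0$, almost surely has no zeros [2, Lemma 11.2.10]. Apply this on the unit sphere bundle of the functionals above, which has dimension $k_0-1$. Apply it also to $(f_j(x)-f_j(y))_j$ on $\{x\ne y\}$. In both cases the values are nondegenerate, because the eigenfunctions span a dense subspace of $C^2(M)$. A free map is an immersion, so the lemma follows. ∎

We also use the semiclassical functional calculus [8, Proposition 2.1], [17, Theorems 14.9 and 14.10]. For $\chi\in C_c^\infty(\mathbb R)$ and $s\to0$, the operator $\chi(s^2\Delta_\gamma)$ is a semiclassical pseudodifferential operator of order $-\infty$ with principal symbol $\chi(|\xi|_\gamma^2)$. We need the following standard consequences.

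* **(F1)** Its kernel satisfies $|\nabla_x^jp_s(x,z)|\le K_ms^{-d-j}(1+\operatorname{dist}(x,z)/s)^{-m}$ for $j=0,1$ and all $m$. Uniformly in $x$, the rescaled kernel $s^dp_s(\exp_xsy,\exp_xsy')$ converges in $C^1_{\rm loc}$ to $\kappa(y-y')$, where $\hat\kappa(\xi)=\chi(|\xi|^2)$.
* **(F2)** If $\chi=1$ near the support of $\chi_1\in C_c^\infty(\mathbb R)$ and $r\in C^\infty(M)$, then $(I-\chi(s^2\Delta_\gamma))\,r\,\chi_1(s^2\Delta_\gamma)$ has norm $O(s^m)$ from $L^2$ to $C^1$ for every $m$.
* **(F3)** If $Z$ is a product of such operators and their adjoints, possibly for different metrics, then $(2\pi s)^d\operatorname{tr}Z$ converges to the integral over $T^*M$ of the product of their principal symbols.

Fix once and for all a real $\chi$ equal to $1$ on $[-1,1]$ and supported in $(-2,2)$, and write $X_s=\chi(s^2\Delta_\gamma)$. Since $X_s1=1$, (F1) gives, for small $s$,
$$\|X_su\|_\infty+s\|\nabla X_su\|_\infty\le C\|u\|_\infty,\qquad\|u-X_su\|_\infty\le Cs\|\nabla u\|_\infty.\tag{3}$$
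These constants are dimensional because the relevant kernel integrals converge to their Euclidean values. A first-order Taylor expansion of $u$, together with $-\int y_j\partial_i\kappa=\delta_{ij}$, also gives
$$\|\nabla(u-X_su)\|_\infty\le o(1)\|u\|_{C^{3/2}}.\tag{4}$$

## 3 The Heat Kernel at Finite Resolution

### 3.1 Comparing Metrics by Determinants

In this section, adjoints and tensor products are taken in $L^2(M,g)$. For a compact interval $\mathcal I\subset[0,\infty)$, let $\psi_{\mathcal I}(\lambda)$ be the length of $\mathcal I\cap[\lambda,\infty)$. Define the nonnegative finite-rank operator
$$A_{\mathcal I}(\gamma)=\sum_i\big(e^{2\psi_{\mathcal I}(\lambda_i^\gamma)}-1\big)\,\varphi_i^\gamma\otimes\varphi_i^\gamma,$$
and set
$$F_{\mathcal I}(\gamma_1,\dots,\gamma_p)=\tfrac12\log\det\Big(I+\sum_jA_{\mathcal I}(\gamma_j)\Big),$$
$$\rho_{\mathcal I}(\gamma,\gamma')=2F_{\mathcal I}(\gamma,\gamma')-F_{\mathcal I}(\gamma)-F_{\mathcal I}(\gamma')\ge0.$$
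A subscript $L$ stands for the interval $[0,L]$. One may think of $F_L(\gamma)$ as the information in a realization of the process of $\gamma$ observed at resolution $e^{-L}$. Finally, put $\nu=(2\pi)^{-d}\beta^{-1}|\cdot|$ and $v(\gamma)=\nu(B_\gamma)$.

**Lemma 3.1.** *Let $L\ge1$.*

1. *If $\mathcal I\subset[0,L]$, then $F_{\mathcal I}(\gamma)=\sum_i\psi_{\mathcal I}(\lambda_i^\gamma)+O(L^{d/2})$. In particular, $L^{-\beta}F_L(\gamma)\to v(\gamma)$.*
2. *We have $\rho_{\mathcal I}(\gamma,\gamma')\le\rho_{\mathcal I}(\gamma,g)+\rho_{\mathcal I}(g,\gamma')$.*
3. *If $[0,L]$ is cut into a fixed number of equal intervals $\mathcal I$, then*
$$\sum_{\mathcal I}F_{\mathcal I}(\gamma,\gamma')\le F_L(\gamma,\gamma')+O(L^{d/2}),$$
*and the same holds with $\rho$ in place of $F$.*

*Proof.* Let $T_\gamma:\ell^2\to L^2$ send the standard basis to $(\varphi_i^\gamma)$. Then $\|T_\gamma^{\pm1}\|\le K$. If $D$ is diagonal with entries $e^{2\psi_{\mathcal I}(\lambda_i^\gamma)}-1$, then
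$$\det(I+A_{\mathcal I}(\gamma))=\det(I+D^{1/2}T_\gamma^*T_\gamma D^{1/2}).$$
This is within a factor $K^{\operatorname{rank}D}$ of $\det(I+D)$, so part 1 follows from Weyl's law.

For nonnegative finite-rank operators $A$ and $Z$,
$$\frac{\det(I+Z+A)}{\det(I+Z)}=\det\big(I+A^{1/2}(I+Z)^{-1}A^{1/2}\big).\tag{5}$$
The right side decreases as $Z$ increases. Therefore
$$F_{\mathcal I}(\gamma,\gamma')\le F_{\mathcal I}(g,\gamma,\gamma')\le F_{\mathcal I}(g,\gamma)+F_{\mathcal I}(g,\gamma')-F_{\mathcal I}(g),$$
which gives part 2.

For part 3, write $A_{\mathcal I}=A_{\mathcal I}(\gamma)+A_{\mathcal I}(\gamma')$, and let $\mathcal I=[L-\tau,L]$ be the last interval. From the definition,
$$A_L=A_{\mathcal I}+e^{2\tau}A_{L-\tau},\qquad I+A_{\mathcal I}\le Ke^{2\tau}I.$$
By (5), $\det(I+A_L)\ge\det(I+A_{\mathcal I})\det(I+K^{-1}A_{L-\tau})$. Removing $K^{-1}$ changes the logarithm by $O(L^{d/2})$. Induction proves the claim for $F$. The claim for $\rho$ then follows from part 1, since $\sum_{\mathcal I}\psi_{\mathcal I}=\psi_{[0,L]}$. ∎

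### 3.2 The Excess of a Metric

The *excess* of $\gamma$ is
$$\delta(\gamma)=\limsup_{L\to\infty}L^{-\beta}\big(F_L(g,\gamma)-F_L(\gamma)\big).$$
It lies in $[0,v(g)]$ by (5). Since $F_L$ increases with $L$, the limit superior may be taken along the integers. Lemma 3.1 gives
$$\limsup_{L\to\infty}L^{-\beta}\rho_L(g,\gamma)=2\delta(\gamma)+v(\gamma)-v(g).\tag{6}$$

**Proposition 3.2.** *We have $\delta(\gamma)\ge\nu(B_g\setminus B_\gamma)$.*

*Proof.* Fix $\epsilon\in(0,1)$ and an integer $n$. Let $\tau=L/n$ and $\mathcal I=[\Lambda,\Lambda+\tau]$, where $\Lambda=i\tau$ and $1\le i<n$. Choose a smooth $0\le\chi_1\le1$, supported in $(-1,1)$ and equal to $1$ on $[0,1-\epsilon]$. Put
$$Z=\chi_1(\Delta_g/\Lambda)^2+\chi_1(\Delta_\gamma/\Lambda)\,\chi_1(\Delta_\gamma/\Lambda)^*.$$
Since $\psi_{\mathcal I}=\tau$ on $[0,\Lambda]$ and $\|T_\gamma^{-1}\|\le K$,
$$A_{\mathcal I}(g)+A_{\mathcal I}(\gamma)\ge K^{-1}(e^{2\tau}-1)Z.$$
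The operator $Z$ is nonnegative and uniformly bounded. Its principal symbol is at least $1$ on $\sqrt{1-\epsilon}\,(B_g\cup B_\gamma)$. By (F3) for the powers of $Z$ and polynomial approximation, $Z$ has at least
$$\big((2\pi)^{-d}(1-\epsilon)^{d/2}|B_g\cup B_\gamma|-o(1)\big)\Lambda^{d/2}$$
eigenvalues above $1/2$. Each contributes at least $\tau-K$ to $F_{\mathcal I}(g,\gamma)$.

Sum over $i$ using Lemma 3.1. Letting $L\to\infty$, then $n\to\infty$ and $\epsilon\to0$, we get $\liminf L^{-\beta}F_L(g,\gamma)\ge\nu(B_g\cup B_\gamma)$. Subtracting $v(\gamma)$ finishes the proof. ∎

### 3.3 A Union Bound

We measure the distance between metrics by $\|\gamma^{-1}-\gamma'^{-1}\|_\infty$. For $S\subset\mathcal K$, let $\mathcal N(S;\epsilon)$ be the least number of sets of diameter at most $\epsilon$ needed to cover $S$, and define
$$\alpha(S)=\limsup_{L\to\infty}L^{-\beta}\log\mathcal N(S;e^{-L}).$$
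This quantity does not depend on the background metric used to measure tensors.

**Proposition 3.3.** *Let $S\subset\mathcal K$ be deterministic, and let $f_1,\dots,f_m$ be independent copies of $f$. Almost surely, every $\gamma\in S$ with $f_1,\dots,f_m\in e^{-\Delta_\gamma}L^2$ satisfies*
$$m\,\delta(\gamma)\le2^\beta\alpha(S).$$

*Proof.* Put $a=\gamma'^{-1}-\gamma^{-1}$. The operator $\Delta_{\gamma'}-\Delta_\gamma:H^1\to H^{-1}$ has norm at most $K\|a\|_{C^1}$. At time $\sigma\le1$, the heat semigroups map $L^2\to H^1$ and $H^{-1}\to L^2$ with norm at most $K\sigma^{-1/2}$. Duhamel's formula and interpolation on $\mathcal K$ therefore give
$$\|e^{-\Delta_\gamma}-e^{-\Delta_{\gamma'}}\|\le K\|a\|_{C^1}\le K\|a\|_\infty^{1/2}.\tag{7}$$

Assume $\alpha(S)<\infty$, and fix $\Gamma>0$ and $\theta>2^\beta\alpha(S)/m$. For an integer $L$, let
$$S_L=\{\gamma\in S:F_L(g,\gamma)-F_L(\gamma)\ge\theta L^\beta\}.$$
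Choose an $e^{-2L}$-net of $S_L$, contained in $S_L$, with at most $\mathcal N(S;e^{-2L})$ points.

Suppose that some $\gamma\in S_L$ satisfies $f_j=e^{-\Delta_\gamma}u_j$ with $\|u_j\|\le\Gamma$ for all $j$. Let $\gamma'$ be a net point near $\gamma$. By (7), $e^Lf_j=e^{L-\Delta_{\gamma'}}u_j+O(1)$ in $L^2$. Since
$$0\le e^{L-\lambda}-\big(e^{2(L-\lambda)_+}-1\big)^{1/2}\le1,$$
we can write $e^Lf_j=Tw+w'$, where $TT^*=A_L(\gamma')$ and $\|w\|+\|w'\|\le K$. Hence the vectors
$$Z_j=(I+A_L(\gamma'))^{-1/2}e^Lf_j$$
satisfy $\sum_j\|Z_j\|^2\le K$.

Now fix the net point $\gamma'$. The covariance of $e^Lf$ dominates $A_L(g)$, so
$$\mathbb E\,e^{-\|Z_j\|^2/2}=\det(I+\operatorname{Cov}Z_j)^{-1/2}\le e^{-(F_L(g,\gamma')-F_L(\gamma'))}\le e^{-\theta L^\beta}.$$
By independence and Markov's inequality, the probability that a $\gamma$ as above exists is at most $K\mathcal N(S;e^{-2L})e^{-m\theta L^\beta}$. This is summable in $L$. Apply the Borel–Cantelli lemma for all integers $\Gamma$ and all rational $\theta$ in the stated range. ∎

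## 4 Covering Numbers of Admissible Metrics

Proposition 3.3 is of no use for a general compact set of metrics, for which $\alpha$ may be infinite. The following deterministic estimate supplies what is missing. Define
$$\Xi_J=\sum_{j=1}^Jj^{8d+7}\,2^{(2-d)j}.$$
This is bounded in $J$ exactly when $d\ge3$.

**Theorem 4.1.** *Fix a smooth free map $(f_1,\dots,f_{k_0})$ and numbers $\Gamma,\eta,L_0>0$. Let $S\subset\mathcal K$ be such that, for all $\gamma,\gamma'\in S$:*

* *$\gamma\le2\gamma'$;*
* *each $f_j$ equals $e^{-\Delta_\gamma}u$ for some $u$ with $\|u\|_{L^2(M,g)}\le\Gamma$;*
* *$\rho_L(g,\gamma)\le\eta L^\beta$ for all $L\ge L_0$.*

*Then, for every $\gamma_0\in S$ and every $J\ge1$,*
$$\alpha(S)\le C\,\Xi_J\,\eta+C\,2^{-dJ}v(\gamma_0).$$

The proof rests on three lemmas. The first bounds the frequencies present in the difference of two nearby elements of $S$. The second shows that small $\rho$ forces certain blocks of $\Delta_\gamma$ to have low rank. The third shows that low rank confines the oscillation of the difference to a small part of $M$.

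For the rest of the section, norms, balls, covariant derivatives and orthogonal projections refer to $\gamma_0$, and $\Delta_0=\Delta_{\gamma_0}$. By Nash's theorem [15], we may regard $(M,\gamma_0)$ as a submanifold of $\mathbb R^N$, with $N$ depending only on $d$. Contravariant $2$-tensors are then $N\times N$ matrix-valued functions, on which scalar operators act entrywise.

For $\gamma,\gamma'\in S$ and $a=\gamma'^{-1}-\gamma^{-1}$, the local formula for the Laplacian gives
$$\Delta_{\gamma'}-\Delta_\gamma=-a^{ij}\nabla_i\nabla_j+b^i\nabla_i,\qquad|b|\le C|\nabla a|+K|a|.\tag{8}$$

### 4.1 A Bernstein Inequality

The integration by parts below is familiar from parabolic inverse problems with final overdetermination [11]. Reading coefficients from the $2$-jets of several functions is a standard device, used for example in [6].

**Lemma 4.2.** *For all large $\ell$ and all $\gamma,\gamma'\in S$, the difference $a=\gamma'^{-1}-\gamma^{-1}$ satisfies*
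$$\|\nabla a\|_\infty\le C\sqrt\ell\,\|a\|_\infty+e^{-\ell}.$$

*Proof.* Write $P=\Delta_\gamma$, $P'=\Delta_{\gamma'}$ and $q=P'-P$. Fix $j$, and write $f_j=e^{-P}u=e^{-P'}u'$. For $0\le\sigma\le1/2$, put
$$z(\sigma)=P'e^{-(1-\sigma)P'}u'.$$
Both $z$ and $\partial_\sigma z=P'z$ are bounded in $C^2$ by $K$. Integrating the identity $\partial_\sigma(e^{-\sigma P}z)=e^{-\sigma P}qz$ gives
$$qf_j=e^{-P/2}w-\omega,\qquad\omega=\int_0^{1/2}e^{-\sigma P}qz(\sigma)\,d\sigma,\tag{9}$$
where $w=z(1/2)-Pe^{-P/2}u$ has $L^2$ norm at most $K$. An integration by parts gives
$$P\omega=qz(0)-e^{-P/2}qz(1/2)+\int_0^{1/2}e^{-\sigma P}q\,\partial_\sigma z\,d\sigma.$$
By (8) and the maximum principle, $\|\omega\|_\infty+\|P\omega\|_\infty\le K\|a\|_{C^1}$. Elliptic regularity then gives $\|\omega\|_{C^{3/2}}\le K\|a\|_{C^1}$.

Let $U_j=\mathbf 1_{[0,5\ell]}(P)e^{-P/2}w$. The rest of $e^{-P/2}w$ is $O(e^{-2\ell})$ in $C^2$. Thus (9) gives
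$$\|U_j\|_{L^2}\le K\|a\|_{C^1},\qquad\|qf_j-U_j\|_{C^{3/2}}\le K\big(\|a\|_{C^1}+e^{-2\ell}\big).$$

By freeness, the bundle map sending the coefficients of $q$ to $(qf_j)_j$ has a smooth left inverse. Each entry of $a$ therefore equals $\sum_jr_j\,qf_j$, with smooth functions $r_j$ independent of $\gamma$ and $\gamma'$.

Take $s=(10\ell)^{-1/2}$ and $X_s=\chi(s^2P)$. Apply (F2) to $r_jU_j$ and (4) to $r_j(qf_j-U_j)$. This yields
$$\|\nabla(a-X_sa)\|_\infty\le o(1)\big(\|a\|_{C^1}+e^{-2\ell}\big).$$
Since $\gamma$ and $\gamma_0$ agree within a factor of $2$, (3) gives $\|\nabla X_sa\|_\infty\le C\sqrt\ell\,\|a\|_\infty$. Add the two estimates and absorb the term $o(1)\|\nabla a\|_\infty$. ∎

### 4.2 Blocks of Low Rank

We write $\Pi_W$ for the orthogonal projection onto a subspace $W$.

**Lemma 4.3.** *Let $\mathcal I=[\Lambda,\Lambda+\tau]$ with $\Lambda\ge1$ and $\tau>0$, and put*
$$\Pi_-=\mathbf 1_{[0,\Lambda]}(\Delta_0),\qquad\Pi_+=\mathbf 1_{(\Lambda+\tau,\infty)}(\Delta_0),\qquad Y_\gamma=\Pi_+\Delta_\gamma\Pi_-.$$
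*There is a subspace $W$ of dimension at most $12\rho_{\mathcal I}(\gamma,\gamma_0)/\tau$ such that*
$$\|Y_\gamma(I-\Pi_W)\|+\|(I-\Pi_W)Y_\gamma\|\le K\Lambda e^{-\tau/4}.$$

*Proof.* All the $L^2$ norms involved are equivalent up to $K$, so we may make the estimates in $L^2(M,g)$. Let $E_\gamma=e^{\psi_{\mathcal I}(\Delta_\gamma)}$, $A=A_{\mathcal I}(\gamma)$ and $A_0=A_{\mathcal I}(\gamma_0)$. Since $\|T_\gamma^{\pm1}\|\le K$, the operator $E_\gamma E_\gamma^*$ is comparable to $I+A$. Hence $E_\gamma=(I+A)^{1/2}G$ with $\|G^{\pm1}\|\le K$, and likewise for $\gamma_0$.

The operator $V=(I+A)^{-1/2}(I+A_0)^{1/2}$ satisfies
$$VV^*\le I+(I+A)^{-1/2}A_0(I+A)^{-1/2}.$$
The right side is at least $I$, and half its log-determinant is $F_{\mathcal I}(\gamma,\gamma_0)-F_{\mathcal I}(\gamma)$. It follows that $U=E_\gamma^{-1}E_{\gamma_0}$ has norm at most $Ke^{\tau/6}$ on a subspace of codimension at most $6(F_{\mathcal I}(\gamma,\gamma_0)-F_{\mathcal I}(\gamma))/\tau$. Exchanging the metrics gives such a subspace for $U^{-1}$. The two codimensions sum to at most $6\rho_{\mathcal I}(\gamma,\gamma_0)/\tau$.

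Because $E_\gamma$ commutes with $\Delta_\gamma$,
$$Y_\gamma=e^{-\tau}\,\Pi_+U^{-1}\Delta_\gamma U\,\Pi_-.$$
Take a unit vector $u$ in the range of $\Pi_-$ such that $u$ lies in the first subspace and $\Delta_\gamma Uu$ lies in the second. Elliptic regularity gives
$$\|\Delta_\gamma^2Uu\|=e^\tau\|E_\gamma^{-1}\Delta_\gamma^2u\|\le Ke^\tau\Lambda^2.$$
Consequently,
$$\|\Delta_\gamma Uu\|\le K\|Uu\|^{1/2}\|\Delta_\gamma^2Uu\|^{1/2}\le K\Lambda e^{7\tau/12},$$
and so $\|Y_\gamma u\|\le K\Lambda e^{-\tau/4}$.

Thus $Y_\gamma$ is within $K\Lambda e^{-\tau/4}$ of an operator of rank at most $6\rho_{\mathcal I}(\gamma,\gamma_0)/\tau$. Let $W$ be spanned by the ranges of this operator and of its adjoint in $L^2(M,\gamma_0)$. ∎

### 4.3 Testing with Wave Packets

The block $Y_\gamma$ is a kind of Hankel operator. By Kronecker's theorem, a classical Hankel operator of low rank is described by few parameters; see [16]. The next lemma is our local substitute for that fact.

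From now on $X_s=\chi(s^2\Delta_0)$ and $D_s=X_{s/2}-X_s$. If $W$ has a finite orthonormal basis $(w_i)$, let $\mu_W$ be the measure with density $\sum_i|w_i|^2$. Its total mass is $\dim W$. We complexify $L^2$ where needed.

**Lemma 4.4.** *Fix $0<\epsilon\le1/4$, $R\ge\epsilon^{-d-1}$ and $R'\in[R,R+\frac14]$. The following holds for all $s$ below a threshold depending only on these numbers and on $(M,\gamma_0)\subset\mathbb R^N$.*

*Let $q=-a^{ij}\nabla_i\nabla_j+b^i\nabla_i$, where $a$ is symmetric, $\|a\|_\infty\le1$ and $s\|b\|_\infty\le\epsilon^{d+1}R$. Put*
$$\Pi_-=\mathbf 1_{[0,R^2]}(s^2\Delta_0),\qquad\Pi_+=\mathbf 1_{(R'^2,\infty)}(s^2\Delta_0),\qquad H=s^2\Pi_+q\,\Pi_-.$$
*Suppose that finite-dimensional subspaces $W,W'$ satisfy $\|(I-\Pi_{W'})H(I-\Pi_W)\|\le1$. If both $\mu_W$ and $\mu_{W'}$ give the ball $B(x,s/\epsilon)$ mass at most $\epsilon^{d+2}R^{d-1}$, then*
$$|D_sa(x)|\le C\epsilon.$$

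*Proof.* Let $m=d+1$, and use the coordinates $y\mapsto\exp_x(sy)$ on $|y|\le1/\epsilon$. As $s\to0$, the rescaled metric converges smoothly to the Euclidean one, uniformly in $x$. Fix a smooth $0\le\phi\le1$ supported in the unit ball with $\phi(0)=1$, and define
$$u_\xi=(\epsilon/s)^{d/2}\phi(\epsilon y)e^{i\xi\cdot y}.$$
For $|\xi|\le2R$, direct differentiation gives
$$\|u_\xi\|\le C,\qquad\|s^2\Delta_0u_\xi\|\le CR^2,\qquad\|(s^2\Delta_0-|\xi|^2)^mu_\xi\|\le C(\epsilon R)^m.\tag{10}$$

Fix $\zeta$ with $1\le|\zeta|\le3$, and let
$$\Omega=\big\{\xi:\ R-\tfrac14\le|\xi|\le R-\tfrac18,\ \ \xi\cdot\zeta\ge\tfrac34|\xi||\zeta|\big\}.$$
This set has measure at least $cR^{d-1}$, and $|\xi+\zeta|\ge R+\frac12$ on it. Let $\xi\in\Omega$. For $\lambda>R^2$ we have $\lambda-|\xi|^2\ge R/8$, and hence $\lambda\le CR^2((\lambda-|\xi|^2)/R)^m$. For $\lambda\le R'^2$ we have $|\xi+\zeta|^2-\lambda\ge R/2$. The spectral theorem and (10) now give
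$$\|s^2\Delta_0(I-\Pi_-)u_\xi\|\le CR^2\epsilon^m,\qquad\|(I-\Pi_+)u_{\xi+\zeta}\|\le C\epsilon^m.\tag{11}$$

By Bochner's identity, $\|s^2qu\|\le C(\|s^2\Delta_0u\|+R^2\|u\|)$ for small $s$. In particular $\|H\|\le CR^2$. With (10) and (11), it also shows that $\langle s^2qu_\xi,u_{\xi+\zeta}\rangle$ is within $CR^2\epsilon^m$ of $\langle Hu_\xi,u_{\xi+\zeta}\rangle$. The hypothesis on $H$ then gives
$$R^{-2}|\langle s^2qu_\xi,u_{\xi+\zeta}\rangle|\le C\big(\epsilon^m+\|\Pi_Wu_\xi\|+\|\Pi_{W'}u_{\xi+\zeta}\|\big).\tag{12}$$

We can also compute this pairing directly. Let $a(y)$ be the matrix of $a$ in normal coordinates at $\exp_x(sy)$, and set
$$\Theta(\zeta)=\epsilon^d\int a(y)\phi(\epsilon y)^2e^{-i\zeta\cdot y}\,dy.$$
The terms involving $b$ or derivatives of $\phi$ are at most $C(\epsilon^mR^2+\epsilon R)\le C\epsilon^mR^2$. Hence
$$\big|\langle s^2qu_\xi,u_{\xi+\zeta}\rangle-\Theta(\zeta)(\xi,\xi)\big|\le C\epsilon^mR^2.\tag{13}$$

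A quadratic form which vanishes on an open cone is zero. By equivalence of norms and rotation invariance, the mean of $|\Theta(\zeta)(\xi,\xi)|^2$ over $\Omega$ is therefore at least $cR^4|\Theta(\zeta)|^2$. On the other hand, Plancherel's theorem gives
$$\int_{\mathbb R^d}\|\Pi_Wu_\xi\|^2\,d\xi\le C\epsilon^d\mu_W(B(x,s/\epsilon))\le C\epsilon^{2m}R^{d-1},$$
and similarly for $W'$. Averaging the squares of (12) and (13) over $\Omega$, we conclude that
$$|\Theta(\zeta)|\le C\epsilon^{d+1}\qquad(1\le|\zeta|\le3).$$

Finally, let $\hat\vartheta(\zeta)=\chi(|\zeta|^2/4)-\chi(|\zeta|^2)$, which is supported in this annulus. By Fourier inversion,
$$\Big|\int a(y)\phi(\epsilon y)^2\vartheta(y)\,dy\Big|\le C\epsilon.$$
By (F1), this integral, viewed as a tensor at $x$, differs from $D_sa(x)$ by at most $C\int|1-\phi(\epsilon y)^2|\,|\vartheta(y)|\,dy+o(1)\le C\epsilon$. ∎

### 4.4 Counting the Metrics

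*Proof of Theorem 4.1.* Fix $J$, and let $\ell$ be a large integer. We compare $\mathcal N(S;e^{-2\ell})$ with $\mathcal N(S;e^{-\ell})$. We first sort the metrics according to where their differences can oscillate, and then refine a cover $\ell$ times. The sorting is paid for only once, which makes its cost negligible.

Let $c_0$ be a small dimensional constant, chosen below. Constants $C$ are independent of $c_0$, while constants $C'$ may depend on $c_0$ and $d$. Set
$$\tau=12\ell,\qquad s_j=c_02^j\ell^{-1/2},\qquad\epsilon_j=c_0j^{-2},\qquad R_j=4^j\epsilon_j^{-d-1},$$
for $1\le j\le J$, with $s_0$ given by the same formula.

*Step 1: sorting.* Let $n_j$ be the least integer with $s_j^2n_j\tau\ge R_j^2$. It does not depend on $\ell$. Put $L_j=2n_j\tau$, so that $s_j^2L_j\le4R_j^2$.

By part 2 of Lemma 3.1, every $\gamma\in S$ satisfies $\rho_{L_j}(\gamma,\gamma_0)\le2\eta L_j^\beta$. By part 3, one of the intervals $[i\tau,(i+1)\tau]$ with $n_j\le i<2n_j$ has
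$$\rho_{\mathcal I}(\gamma,\gamma_0)\le3\eta L_j^\beta/n_j=6\eta\tau L_j^{d/2}.$$
Choose such an interval $\mathcal I_j(\gamma)$. Lemma 4.3 supplies a subspace $W_j(\gamma)$ of dimension at most $C\eta(R_j/s_j)^d$.

Let $\mathcal X_j$ be a maximal $\epsilon_js_j$-separated subset of $M$. Call $x\in\mathcal X_j$ *marked* for $\gamma$ if
$$\mu_{W_j(\gamma)}\big(B(x,s_j/\epsilon_j)\big)>\epsilon_j^{d+2}R_j^{d-1}.$$
Each point of $M$ lies in at most $C\epsilon_j^{-2d}$ of these balls. The number of marked points in $\mathcal X_j$ is therefore at most
$$C\epsilon_j^{-3d-2}\,\eta\,R_js_j^{-d}\le C'\eta\,j^{8d+6}\,2^{(2-d)j}\ell^{d/2}.\tag{14}$$

The *type* of $\gamma$ is the list of its intervals and marked sets for $1\le j\le J$. There are at most $\prod_jn_j2^{\#\mathcal X_j}=\exp(O(\ell^{d/2}))$ types.

*Step 2: one refinement.* Let $n$ be an integer with $\ell\le n<2\ell$. Let $S'\subset S$ consist of metrics of one type and have diameter at most $e^{-n}$. For $\gamma\in S'$, record the following matrices:

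* $e^nD_{s_j}\gamma^{-1}(x)$, to accuracy $\epsilon_j$, for each $j$ and each marked $x\in\mathcal X_j$;
* $e^nX_{s_J}\gamma^{-1}(x)$, to accuracy $c_0$, for each $x$ in a fixed maximal $c_0s_J$-separated set.

By (3), each of these matrices ranges over a set of diameter at most $C$. Recording one to accuracy $\epsilon$ thus has at most $(C/\epsilon)^{N^2}$ outcomes. By (14), the records split $S'$ into at most $\exp(Q\ell^{d/2})$ classes, where
$$Q=C'\big(\Xi_J\eta+2^{-dJ}v(\gamma_0)\big).$$

We claim that each class has diameter at most $e^{-n-1}$. Let $\gamma,\gamma'$ lie in one class, and put
$$a=e^n(\gamma'^{-1}-\gamma^{-1}),\qquad q=e^n(\Delta_{\gamma'}-\Delta_\gamma)=-a^{ij}\nabla_i\nabla_j+b^i\nabla_i.$$
Then $\|a\|_\infty\le1$. Lemma 4.2 with parameter $n$, together with (8), gives $\|\nabla a\|_\infty+\|b\|_\infty\le C\sqrt\ell$.

Fix $j$, and let $[\Lambda,\Lambda+\tau]$ be the common interval $\mathcal I_j(\gamma)=\mathcal I_j(\gamma')$. We apply Lemma 4.4 with
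$$s=s_j,\quad\epsilon=\epsilon_j,\quad R=s_j\sqrt\Lambda,\quad R'=s_j\sqrt{\Lambda+\tau},\quad W=W_j(\gamma),\quad W'=W_j(\gamma').$$
The pair $(R,R')$ lies in a finite set independent of $\ell$, so $s_j$ is below the required threshold when $\ell$ is large. We have $R\ge R_j$ and, for small $c_0$,
$$R'-R\le\frac{s_j^2\tau}{2R}\le6c_0^2\le\frac14,\qquad s_j\|b\|_\infty\le Cc_02^j\le\epsilon_j^{d+1}R.$$
Moreover, $H=s_j^2e^n(Y_{\gamma'}-Y_\gamma)$. By Lemma 4.3, the projection $I-\Pi_{W'}$ on the left nearly annihilates $Y_{\gamma'}$, and the projection $I-\Pi_W$ on the right nearly annihilates $Y_\gamma$. Hence
$$\|(I-\Pi_{W'})H(I-\Pi_W)\|\le KR^2e^{2\ell-3\ell}\le1.$$

Lemma 4.4 now gives $|D_{s_j}a(x)|\le C\epsilon_j$ at every unmarked point of $\mathcal X_j$. The records give the same bound at the marked points. By (3), $D_{s_j}a$ is $(C/s_j)$-Lipschitz, so $\|D_{s_j}a\|_\infty\le C\epsilon_j$. In the same way, the records give $\|X_{s_J}a\|_\infty\le Cc_0$. Finally, (3) gives $\|a-X_{s_0}a\|_\infty\le Cs_0\sqrt\ell=Cc_0$. Since
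$$a=(a-X_{s_0}a)+\sum_{j=1}^JD_{s_j}a+X_{s_J}a,$$
we obtain $\|a\|_\infty\le Cc_0$. Choosing $c_0$ with $Cc_0\le1/e$ proves the claim.

*Step 3: iteration.* Start from a cover of $S$ at scale $e^{-\ell}$ and split its members by type. Applying Step 2 for $n=\ell,\dots,2\ell-1$ gives
$$\log\mathcal N(S;e^{-2\ell})\le\log\mathcal N(S;e^{-\ell})+Q\ell^\beta+O(\ell^{d/2}).$$
All these covering numbers are finite because $\mathcal K$ is compact. Summing over large powers of two yields $\alpha(S)\le CQ$. ∎

## 5 Proof of the Reconstruction Theorems

We spend $k_0$ coordinates on restricting the competitors, and use the others to test them.

*Proof of Theorem 2.3.* Let $k>k_0$. Call $\gamma$ *strictly admissible* if $f_1,\dots,f_k\in e^{-\Delta_\gamma}L^2$. We first show that, for a suitable dimensional constant $C$, almost surely every strictly admissible $\gamma$ satisfies
$$(k-k_0)\,\delta(\gamma)\le C\,\Xi_J\big(2\delta(\gamma)+v(\gamma)-v(g)\big)+C2^{-dJ}v(\gamma)\qquad\text{for all }J\ge1.\tag{15}$$

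It suffices to prove this for $\gamma$ in an arbitrary fixed compact set $\mathcal K$. To see this, note that smooth metrics form a Polish space and that $\delta$ is Borel, being a limit superior of continuous functions. The condition that $f_j=e^{-\Delta_\gamma}u$ with $\|u\|\le\Gamma$ is closed in $(f_j,\gamma)$, by (7) and weak compactness. Thus the pairs consisting of a sample and a strictly admissible metric violating (15) form a Borel set.

The projection of this set to the space of samples is universally measurable. The Jankov–von Neumann theorem provides a measurable choice of a violating metric on that projection [12, Theorems 18.1 and 21.10]. If the projection had positive probability, then by tightness the chosen metric would lie in some compact $\mathcal K$ with positive probability. The same measurability justifies the conditioning below.

Fix $\mathcal K\ni g$ and condition on $f_1,\dots,f_{k_0}$, which form a free map by Lemma 2.4. Partition $\mathcal K$ into finitely many pieces on each of which $\gamma\le2\gamma'$. For each piece, each pair of positive integers $\Gamma,L_0$, and each rational $\eta>0$, let $S$ consist of the metrics in that piece which satisfy the last two hypotheses of Theorem 4.1.

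This gives countably many sets $S$, none depending on $f_{k_0+1},\dots,f_k$. Apply Proposition 3.3 to these $k-k_0$ functions, and then Theorem 4.1. Almost surely, for every such $S$ and every strictly admissible $\gamma\in S$,
$$(k-k_0)\,\delta(\gamma)\le2^\beta\alpha(S)\le C\,\Xi_J\eta+C2^{-dJ}v(\gamma).$$
By (6), each strictly admissible $\gamma\in\mathcal K$ belongs to such a set for every rational $\eta>2\delta(\gamma)+v(\gamma)-v(g)$. This proves (15).

Suppose $d\ge3$. Then $\Xi_J\le C$, and we may let $J\to\infty$. Once $k$ exceeds a dimensional constant, the multiple of $\delta(\gamma)$ on the right of (15) can be absorbed on the left. Proposition 3.2 then gives
$$\nu(B_g\setminus B_\gamma)\le\delta(\gamma)\le\frac Ck\big(v(\gamma)-v(g)\big).\tag{16}$$

Suppose $d=2$. Then $\Xi_J\le J^{24}$. Choose $J=\lfloor ck^{1/24}\rfloor$ so that $C\Xi_J\le k/8$, and take $k$ large enough that $J\ge1$ and $k_0\le k/4$. The same absorption gives
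$$\nu(B_g\setminus B_\gamma)\le\big(v(\gamma)-v(g)\big)_++C4^{-J}v(\gamma).\tag{17}$$

Finally, let $\gamma$ be admissible. For $0<t'<1$, the metric $\gamma/t'$ is strictly admissible, since its Laplacian is $t'\Delta_\gamma$. Letting $t'\to1$ extends the bounds on $\nu(B_g\setminus B_\gamma)$ in (16) and (17) to $\gamma$. This proves part 1. Part 2 follows because $|B_\gamma\setminus B_g|\le|B_g\setminus B_\gamma|$ whenever $|B_\gamma|\le|B_g|$. ∎

*Proof of Theorem 2.1.* Almost surely, $h^k$ is an embedding by Lemma 2.4, and $g$ is admissible by (2). By Theorem 2.3, every admissible $\gamma$ has $|B_\gamma|\ge|B_g|$. If equality holds, then $|B_g\setminus B_\gamma|=0$, and hence also $|B_\gamma\setminus B_g|=0$. Both metrics are continuous, so $\gamma=g$. ∎

## References

[1] R. J. Adler, S. R. Krishnan, J. E. Taylor and S. Weinberger. Convergence of the reach for a sequence of Gaussian-embedded manifolds. *Probab. Theory Related Fields* 171, 2018.

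[2] R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

[3] G. S. Alberti, S. Sanna and M. Santacesaria. Inverse problems with a single random experiment. arXiv:2612.13517.

[4] E. Anderes and S. Chatterjee. Consistent estimates of deformed isotropic Gaussian random fields on the plane. *Ann. Statist.* 37, 2009.

[5] O. J. Assaad. Reconstruction of heat geometry from a scalar process. arXiv:2609.27967.

[6] G. Bal and G. Uhlmann. Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions. *Comm. Pure Appl. Math.* 66, 2013.

[7] P. Bérard, G. Besson and S. Gallot. Embedding Riemannian manifolds by their heat kernel. *Geom. Funct. Anal.* 4, 1994.

[8] N. Burq, P. Gérard and N. Tzvetkov. Strichartz inequalities and the nonlinear Schrödinger equation on compact manifolds. *Amer. J. Math.* 126, 2004.

[9] A. Gilbert and K. O'Neill. Sketching the heat kernel: using Gaussian processes to embed data. arXiv:2403.07929.

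[10] T. Helin, M. Lassas, L. Oksanen and T. Saksala. Correlation based passive imaging with a white noise source. arXiv:1609.08022.

[11] V. Isakov. Inverse parabolic problems with the final overdetermination. *Comm. Pure Appl. Math.* 44, 1991.

[12] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[13] S. R. Krishnan, J. E. Taylor and R. J. Adler. The intrinsic geometry of some random manifolds. arXiv:1512.05622.

[14] D. Li, W. Tang and S. Banerjee. Inference for Gaussian processes with Matérn covariogram on compact Riemannian manifolds. arXiv:2104.03529.

[15] J. Nash. The imbedding problem for Riemannian manifolds. *Ann. of Math.* 63, 1956.

[16] V. V. Peller. *Hankel Operators and Their Applications*. Springer, 2003.

[17] M. Zworski. *Semiclassical Analysis*. American Mathematical Society, 2012.
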